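\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\med}{med}
\newcommand{\R}{\mathcal R}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\M}{\mathfrak M}

\title{Anomaly detection with risk estimators\\ when the class prior is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation error bounds of Hien, Patra and Ben Taieb for risk-based anomaly detection require the exact fraction of anomalies. Existing bounds with an estimated fraction require the two classes to be well separated. We show that, for symmetric losses such as the ramp, sigmoid and zero-one losses, it is enough to know that anomalies are not the majority. With a one-sided estimate in place of the fraction, the unbiased and the nonnegative risk minimizers obey their original bounds, up to constants, for every function class and every distribution. The cost is one additive term that does not involve the complexity of the class. For the other calibrated losses we obtain an excess risk bound by learning the working prior and the mixing weight from the data. Lower bounds show that the cost is optimal. For example, with $n$ points in each sample, the minimax error for every class of VC dimension $d\ge2$ has order $\sqrt{d/n}+n^{-1/4}$ when $n\geq d$. It returns to $\sqrt{d/n}$ once the fraction is known to be bounded away from one half.
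\end{abstract}

\section{Introduction}
Anomaly detection (AD) looks for the few instances that do not belong with the bulk of the data. In its semi-supervised form, the learner holds a sample of normal instances, a sample of anomalies, and an unlabeled sample that mixes the two. \citet{Hien} treat this as a classification problem. Building on positive-unlabeled (PU) learning \citep{Plessis,Kiryo,Sakai}, they train a detector by minimizing either an unbiased or a nonnegative estimator of the risk. Their main theoretical results are estimation error bounds for the two minimizers. Both estimators take the fraction $\pi$ of anomalies as an input, and the bounds hold only for its exact value. The authors name this as a limitation. They ask for bounds with an estimated prior, and for a way to learn the prior and the mixing weight of the estimators from the data.

The natural response is to estimate $\pi$ and add the resulting error to the bound. Results of this kind \citep{Azizz,Reeve,Zhang} deteriorate as the two class distributions approach each other. They must do so, because the data say nothing about $\pi$ when the distributions coincide. We show that an accurate estimate is unnecessary. The inequality $\pi\le1/2$, which is implicit in the notion of an anomaly, makes underestimation safe: any underestimate that the data cannot refute leads to a nearly optimal detector.

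\textbf{Contributions}\quad We prove the following results.
\begin{itemize}[leftmargin=0.5cm]
\item For symmetric losses, we remove the known prior from both estimation error bounds of \citet{Hien} (Theorem~\ref{thm:main}). No separation or identifiability condition takes its place. The two extra assumptions in their bound for the nonnegative estimator are removed as well.
\item We select the mixing weight from the data (Theorem~\ref{thm:tuned}). As a consequence, we obtain an excess risk bound that needs no prior and holds for every calibrated margin loss (Corollary~\ref{cor:excess}).
\item We determine the minimax error over VC classes, up to universal constants, as a function of the three sample sizes, the dimension, the confidence level and an interval known to contain $\pi$ (Theorem~\ref{thm:minimax}). The method of Theorem~\ref{thm:tuned} attains it.
\item We show that neither the symmetry of the loss nor the condition $\pi\le1/2$ can be dropped from the estimation error bound (Proposition~\ref{prop:necessary}).
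\end{itemize}

\textbf{Organization}\quad Section~\ref{sec:background} recalls the risk estimators and their known bounds. Section~\ref{sec:method} describes the method and Section~\ref{sec:bounds} states the results. Related work, limitations and conclusions follow in Sections~\ref{sec:related}--\ref{sec:conclusion}. The supplementary material contains the proofs and the statements of the cited tools.

\section{Background on risk estimators}\label{sec:background}
Normal instances have label $+1$ and distribution $P$. Anomalies have label $-1$ and distribution $N$. The marginal is $U=(1-\pi)P+\pi N$. We observe independent i.i.d.\ samples of sizes $n_p,n_n,n_u\ge3$ from $Q_p=P$, $Q_n=N$ and $Q_u=U$. Hats denote empirical measures, and $Qf$ is the mean of $f$ under $Q$.

Let $\G$ be a class of decision functions and $\ell$ a loss. Put $f_g=\ell(g(\cdot),+1)$ and $\bar f_g=\ell(g(\cdot),-1)$. As in \citet{Hien}, these functions are bounded, and we scale them to take values in $[0,1]$. The risk and the estimation error of $g$ are
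\[
\R(g)=(1-\pi)Pf_g+\pi N\bar f_g,\qquad \E(g)=\R(g)-\R(g^*),
\]
where $g^*$ minimizes $\R$ over $\G$. The loss is \emph{symmetric} if $f_g+\bar f_g=1$ for all $g\in\G$. Examples are the ramp loss, the sigmoid loss, and the zero-one loss of $\{\pm1\}$-valued classifiers. We make the usual measurability assumptions and suppose that empirical optima are attained.

\textbf{Unbiased and nonnegative risk estimators}\quad With a working prior $\theta$ in place of $\pi$, the estimators of \citet{Hien} are
\begin{align*}
\hat\R^1_{a,\theta}(g)&=\theta\hat N\bar f_g+(1-a)(1-\theta)\hat Pf_g+a\max\{0,\hat Uf_g-\theta\hat Nf_g\},\\
\hat\R^2_{a,\theta}(g)&=\theta\hat N\bar f_g+(1-a)(1-\theta)\hat Pf_g+a\,(\hat Uf_g-\theta\hat Nf_g).
\end{align*}
Let $\hat g^i_{a,\theta}$ be any minimizer of $\hat\R^i_{a,\theta}$ over $\G$. For a symmetric loss,
\begin{equation}\label{eq:symform}
\hat\R^2_{a,\theta}(g)=\theta+a\hat Uf_g+(1-a)(1-\theta)\hat Pf_g-(1+a)\theta\hat Nf_g .
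\end{equation}
The values $a=-1,0,1$ then give the PU, positive-negative and negative-unlabeled estimators \citep{Sakai}. We call $(i,a)$ \emph{admissible} if $a\in[0,1]$, or if $i=2$, $a\in[-1,0)$ and the loss is symmetric.

\textbf{Bounds with a known prior}\quad For $j\in\{p,n,u\}$, let $r_j$ be an upper bound on the Rademacher complexities $\Rad_{n_j,Q_j}$ of $\{f_g:g\in\G\}$ and $\{\bar f_g:g\in\G\}$. For an $L_\ell$-Lipschitz loss one may take $r_j=L_\ell\Rad_{n_j,Q_j}(\G)$. Given $\delta\in(0,1)$, define
\[
t_j=\min\Big\{2,\sqrt{2\ln(52/\delta)/n_j}\Big\},\qquad e_j=\min\{2,\,2r_j+t_j\}.
\]
For a triple $z=(z_p,z_n,z_u)$, write
\[
W_{a,\theta}(z)=(1-a)(1-\theta)z_p+(1+a)\theta z_n+|a|z_u,\qquad\text{and put}\quad B(a,\theta)=W_{a,\theta}(e).
\]
With the Lipschitz choice of $r_j$ and $a\in(0,1)$, Theorems 2 and 3 of \citet{Hien} give, each with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
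\E(\hat g^1_{a,\pi})\le8W_{a,\pi}(r)+O(W_{a,\pi}(t))+2\epsilon_\rho,\qquad
\E(\hat g^2_{a,\pi})\le4W_{a,\pi}(r)+O(W_{a,\pi}(t)).
\end{equation}
The first bound also assumes that $\G=-\G$ and that $Pf_g\ge\rho>0$ for all $g\in\G$. The bias term $\epsilon_\rho$ depends on $\rho$.

\section{The proposed anomaly detection method}\label{sec:method}
The learner is told only that
\[
\pi\in[\alpha,\beta]\subseteq[0,1/2].
\]
The default interval is $[0,1/2]$, and $\alpha=\beta$ is the case of a known prior. Split each sample into its first $\lceil2n_j/3\rceil$ points and the rest, with empirical measures $\tilde Q_j$ and $\check Q_j$.

\textbf{Test functions}\quad Let $\mathcal W=\{f_g-f_{g'}:g,g'\in\G\}$. On the first parts, compute
\[
w_{-1}\in\arg\max_{w\in\mathcal W}(\tilde U-\tilde P)w,\qquad
w_{0}\in\arg\max_{w\in\mathcal W}(\tilde N-\tilde P)w,\qquad
w_{1}\in\arg\max_{w\in\mathcal W}(\tilde N-\tilde U)w .
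\]
Each $w_b$ is found by minimizing and maximizing the right side of \eqref{eq:symform} with $(a,\theta)=(b,1/2)$.

\textbf{A one-sided prior estimate}\quad Put $\tau(\theta)=t_p+\theta t_n+t_u$. We take the smallest prior that the test functions do not refute on the second parts:
\begin{equation}\label{eq:pihat}
\hat\pi=\min\Big\{\theta\in[\alpha,\beta]:\ \big(\check U-(1-\theta)\check P-\theta\check N\big)w_b\le3\tau(\theta)\ \text{ for }b=-1,0,1\Big\}.
\end{equation}
If the set is empty, we put $\hat\pi=\beta$. The constraints are linear in $\theta$ and do not involve the $r_j$.

\textbf{Optimization problem}\quad The detector is $\hat g^i_{a,\hat\pi}$, trained on the full samples. The weight $a$ may be chosen freely. When bounds $r_j$ are available, for instance from a norm constraint or a VC dimension, we propose
\begin{equation}\label{eq:ahat}
\hat a\in\arg\min_{a\in\{-1,0,1\}}B(a,\hat\pi).
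\end{equation}

\section{Risk bounds}\label{sec:bounds}
Below, $c$ and $C$ are positive universal constants and $\med$ is the median of three numbers. We begin with an elementary bound that holds for any loss and any underestimate of the prior.

\begin{proposition}\label{prop:plug}
With probability at least $1-\delta$, for all admissible $(i,a)$ and all $\theta\in[0,\pi]$,
\[
\E(\hat g^i_{a,\theta})\le B(a,\theta)+2(\pi-\theta).
\]
\end{proposition}

At $\theta=\pi$ the right side is at most $2W_{a,\pi}(r)+W_{a,\pi}(t)$. So the bias term in \eqref{eq:source} and the two assumptions behind it are not needed. For an unknown prior, however, the proposition is not enough, since $\pi-\hat\pi$ can stay of constant order at every sample size.

\textbf{Estimation error bound}\quad Define the imbalance and the separation visible to $\G$ by
\[
\gamma=1-2\pi,\qquad \Delta=\sup_{w\in\mathcal W}(N-P)w\in[0,2].
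\]
Neither is known to the learner, and either may be zero. With the convention $t/0=\infty$, let
\[
\Phi(t)=\min\Big\{\pi-\alpha,\ \frac t\gamma,\ \frac t\Delta,\ \sqrt t\Big\}.
\]

\begin{theorem}[Estimation error bound with an unknown prior]\label{thm:main}
Let the loss be symmetric. For every class $\G$, all distributions $P,N$ and every $\pi\in[\alpha,\beta]$, with probability at least $1-\delta$, simultaneously for all admissible $(i,a)$,
\begin{equation}\label{eq:main}
\E(\hat g^i_{a,\hat\pi})\le8W_{a,\pi}(r)+4W_{a,\pi}(t)+96(1+a\gamma)\,\Phi(t_p+\pi t_n+t_u).
\end{equation}
\end{theorem}

The Rademacher term is the one in the first bound of \eqref{eq:source}, with the same constant and the same sample sizes. For fixed $a\in(0,1)$ and $\pi$ bounded away from $1/2$, the last term is $O(W_{a,\pi}(t))$, whatever $P$ and $N$ are. In that case, not knowing the prior costs only a constant factor. The entry $t/\Delta$ of $\Phi$ is of the kind found in earlier bounds with an estimated prior. The entries $t/\gamma$ and $\sqrt t$ are what make the bound uniform over distributions.

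The idea of the proof is as follows. The population objective is affine in $\theta$, and $\hat\pi\le\pi\le1/2$. So the true risk is a convex combination of the objective at $\hat\pi$, which we nearly minimize, and the objective at $1/2$. The weight on the latter is $2(\pi-\hat\pi)/(1-2\hat\pi)$, and for a symmetric loss it varies over $\G$ by at most $\Delta$. The test \eqref{eq:pihat} controls the product $(\pi-\hat\pi)\Delta$, even when it cannot control $\pi-\hat\pi$.

\begin{theorem}[Estimation error bound with a learned weight]\label{thm:tuned}
In the setting of Theorem~\ref{thm:main}, with $\hat a$ from \eqref{eq:ahat} and with probability at least $1-\delta$,
\[
\E(\hat g^2_{\hat a,\hat\pi})\le C\big(\med\{e_p,\pi e_n,e_u\}+\Phi(t_p)+\Phi(t_u)+\pi\,\Phi(\pi t_n)\big).
\]
\end{theorem}

The median has the order of $\min_{a\in[-1,1]}B(a,\pi)$, the best bound that Proposition~\ref{prop:plug} offers at $\theta=\pi$ to a learner who knows the prior.

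\textbf{Excess risk bound}\quad Now let $\ell$ be any classification-calibrated margin loss, such as the hinge, squared or logistic loss. Let $I(g)$ be the misclassification rate of $\operatorname{sign}g$, with $\operatorname{sign}0=-1$. Let $I^*$ and $\R^*$ be the infima of $I$ and $\R$ over measurable functions, and let $\psi_\ell$ be the transform of \citet{Bartlett} recalled in Appendix~\ref{app:tools}.

Assume $n_p,n_n,n_u\ge6$. Fix $i$, a finite set $A\subset[0,1]$ and an integer $J\ge1$. On the first $\lceil n_j/2\rceil$ points of each sample, train $\hat g^i_{a,\theta}$ for every $a\in A$ and $\theta\in\{0,\frac1{2J},\dots,\frac12\}$. On the remaining points, run the method of Theorem~\ref{thm:tuned} with the zero-one loss and the interval $[0,1/2]$, taking the signs of these $M=|A|(J+1)$ detectors as the class. Call the output $\hat g$.

\begin{corollary}\label{cor:excess}
For all $P,N$ and every $\pi\le1/2$, with probability at least $1-2\delta$,
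\[
I(\hat g)\le\min_{a,\theta}I(\hat g^i_{a,\theta})+S
\le I^*+\psi_\ell^{-1}\Big(4\min_{a\in A}B(a,\pi)+\frac1J+\R(g^*)-\R^*\Big)+S,
\]
where
\[
S=C\sqrt{\ln(52M/\delta)}\,\med\Big\{\frac1{\sqrt{n_p}},\frac\pi{\sqrt{n_n}},\frac1{\sqrt{n_u}}\Big\}+C\min\Big\{\frac{\tau(\pi)}\gamma,\sqrt{\tau(\pi)}\Big\}.
\]
\end{corollary}

The first inequality says that the best pair $(a,\theta)$ on the grid is learned, up to an error $S$, although the validation criterion itself depends on the unknown prior.

\textbf{Optimality}\quad Consider $\{\pm1\}$-valued classes and the zero-one loss. Let $\M(\G)$ be the infimum of all $\varepsilon\ge0$ for which some learner, possibly randomized, has $\Pr(\E(\hat g)>\varepsilon)\le\delta$ for all $P,N$ and all $\pi\in[\alpha,\beta]$. Let $\M^{\rm in}(\G)$ be the same quantity for learners whose output lies in $\G$. Put $L_\delta=\ln(1/\delta)$. For $v\in\{1,\beta\}$, define
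\begin{gather*}
\epsilon_j(K)=\min\Big\{v,\sqrt{vK/n_j}\Big\}\quad(j=p,u),\qquad
\epsilon_n(K)=\beta\min\Big\{1,\sqrt{K/n_n}\Big\},\\
\bar\Phi(t)=\min\Big\{\beta-\alpha,\ \frac t{1-2\beta},\ \sqrt t\Big\},\\
\Psi_v(d)=\med_j\epsilon_j(d+L_\delta)+\bar\Phi(\epsilon_p(L_\delta))+\bar\Phi(\epsilon_u(L_\delta))+\beta\,\bar\Phi(\epsilon_n(L_\delta)).
\end{gather*}

\begin{theorem}[Minimax estimation error]\label{thm:minimax}
Let $d\ge2$, $\delta\le1/10$ and $\beta>0$.

(i) With the supremum taken over classes of VC dimension $d$ on an infinite input space,
\[
c\,\Psi_1(d)\le\sup_\G\M^{\rm in}(\G)\le C\,\Psi_1(d).
\]
The upper bound is attained by $\hat g^2_{\hat a,\hat\pi}$.

(ii) For every class $\G$ of VC dimension $d$,
\[
c\,\Psi_\beta(d)\le\M(\G)\le C\,\Psi_\beta\big(d\ln(e/\beta)\big).
\]
\end{theorem}

The last three terms of $\Psi_v$ are the cost of the unknown prior. They do not depend on $d$, and they are the same in the upper and lower bounds. Part (ii) takes into account that, when anomalies are rare, an unrestricted learner can fall back on declaring every instance normal.

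As an illustration, let $n_p=n_n=n_u=n$, $\alpha=0$ and $\beta\in[1/4,1/2]$. For every class of VC dimension $d\ge2$ and all sufficiently small $\varepsilon$, the sample size needed for error $\varepsilon$ is
\[
n\asymp\frac d{\varepsilon^2}+\frac{\ln(1/\delta)}{\varepsilon^2\max\{1-2\beta,\ \varepsilon\}^2}.
\]
At $\beta=1/2$ this is $d/\varepsilon^2+\ln(1/\delta)/\varepsilon^4$. In particular, the entries $t/\gamma$ and $\sqrt t$ of $\Phi$ cannot be improved in order. The two hypotheses of Theorem~\ref{thm:main} are also needed.

\begin{proposition}\label{prop:necessary}
The following statements hold for all sample sizes.

(i) Let $\ell(z,y)=\phi(zy)$ for $|z|\le C_g$, where $\phi$ is not even and $\phi(z)+\phi(-z)$ is not constant on this range. There are a two-element class $\G$ and a constant $c_\ell>0$ with the following property. For every interval $[\alpha,\beta]$, every learner with output in $\G$ has $\Pr(\E(\hat g)\ge c_\ell(\beta-\alpha))\ge1/2$ for some $P,N$ and $\pi\in[\alpha,\beta]$.

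(ii) Take the zero-one loss and any class with at least two elements. If both priors $1/2-\eta$ and $1/2+\eta$ are allowed, then every learner has $\Pr(\E(\hat g)\ge2\eta)\ge1/2$ for some $P,N$ and one of these priors.
\end{proposition}

\section{Related work}\label{sec:related}
\textbf{Risk-based AD and PU learning methods}\quad The unbiased PU estimator is due to \citet{Plessis}, its combinations with labeled negatives to \citet{Sakai}, and the nonnegative correction to \citet{Kiryo}. \citet{Hirose} extend the combinations to several classes. Choosing among the three basic estimators by comparing their bounds goes back to \citet{Niu}, who assume a known prior; \eqref{eq:ahat} applies their comparison at $\hat\pi$. \citet{Zhang} prove a bound that is linear in the error of the prior, as Proposition~\ref{prop:plug} is. \citet{Mansouri} give lower bounds for PU learning with a known prior. They also show that, with an unknown prior and labels from only one class, the best risk in $\G$ can in general be matched only up to a multiplicative factor. That symmetric losses make the balanced risk insensitive to class mixing, which we use at $\theta=1/2$, is known from work on corrupted labels \citep{Menon,Charoen}.

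\textbf{Class-prior estimation and label shift}\quad With $\pi$ unknown, our sampling model is binary label shift without target labels. Estimating the prior from the means of a trained test function is standard there \citep{Lipton,Garg,Reeve}. The closest earlier guarantee is Theorem 1 of \citet{Azizz}. It covers general classes, bounded losses and many labels. Its prior-estimation term is divided by the smallest singular value of a confusion matrix, and it can be traded only for a bias that does not vanish. The nonparametric rates of \citet{Maity} and \citet{Reeve} likewise rely on separated classes. A distribution-free lower confidence bound on the fraction of anomalies was introduced by \citet{Blanchard}. The estimate \eqref{eq:pihat} combines these ideas. What is new is that such an estimate yields a uniformly vanishing estimation error even where it is inconsistent for $\pi$, together with the optimal rate of that error.

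\section{Limitations}
The estimation error bound needs a symmetric loss, as Proposition~\ref{prop:necessary} shows it must. For other losses we control the misclassification rate, and pay a factor $\sqrt{\ln M}$ in the selection term. Part (ii) of Theorem~\ref{thm:minimax} leaves a factor $\ln(e/\beta)$ on the dimension. The analysis assumes exact empirical optimization, the constants are not optimized, and we report no experiments.

\section{Conclusion}\label{sec:conclusion}
Risk-based AD with a symmetric loss does not need the fraction of anomalies, provided that they are not the majority. Training with the smallest fraction compatible with the data preserves the known estimation error bounds up to constants and an additive term. That term is independent of the complexity of the model, and with the learned mixing weight it is minimax optimal. Closing the logarithmic gap for very rare anomalies remains open.

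\newpage
\appendix
\begin{center}\large\textbf{Supplementary material}\end{center}

\section{Technical proofs}

\subsection{Deviation inequalities}
Write $D=N-P$, so that $U-P=\pi D$ and $N-U=(1-\pi)D$. Let $w^*\in\mathcal W$ satisfy $Dw^*=\Delta$. The functions $g^*$ and $w^*$ enter only the analysis. If the population optima are not attained, take optimizing sequences and pass to the limit on the event that Lemma~\ref{lem:dev} holds for infinitely many of their terms. By Fatou's lemma this event also has probability at least $1-\delta$.

\begin{lemma}\label{lem:dev}
With probability at least $1-\delta$, for all $j\in\{p,n,u\}$ and $b\in\{-1,0,1\}$,
\begin{align}
\sup_{g\in\G}|(\hat Q_j-Q_j)f_g|+|(\hat Q_j-Q_j)f_{g^*}|&\le e_j,\label{eq:D1}\\
\sup_{w\in\mathcal W}|(\tilde Q_j-Q_j)(w-w^*)|&\le3e_j,\label{eq:D2}\\
|(\check Q_j-Q_j)w_b|&\le3t_j,\label{eq:D3}
\end{align}
and \eqref{eq:D1} also holds for $j=n$ with $\bar f$ in place of $f$.
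\end{lemma}

\noindent\textbf{Proof.} Let $\delta'=\delta/52$. By (F1) of Appendix~\ref{app:tools}, each of the four instances of \eqref{eq:D1} fails with probability at most $4\delta'$. The cap in $e_j$ is valid because the left side never exceeds $2$.

For \eqref{eq:D2}, let $m=\lceil2n_j/3\rceil$ and $w^*=f_{g_1}-f_{g_2}$. The left side is at most
\[
\sum_{k=1,2}\Big(\sup_{g\in\G}|(\tilde Q_j-Q_j)f_g|+|(\tilde Q_j-Q_j)f_{g_k}|\Big).
\]
Jensen's inequality, applied to the last $n_j-m$ Rademacher signs, gives $m\Rad_{m,Q_j}\le n_j\Rad_{n_j,Q_j}$. So, by (F1), both summands are at most $\frac32e_j$ except with probability $6\delta'$.

For \eqref{eq:D3}, condition on the first parts. Then $w_b$ is a fixed function with values in $[-1,1]$, and $\check Q_j$ is based on $\lfloor n_j/3\rfloor\ge n_j/5$ points. By Hoeffding's inequality each of the nine instances fails with probability at most $2\delta'$. The total is $(16+18+18)\delta'=\delta$.\hfill$\square$

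\medskip
The next three proofs are deterministic on this event. That of Theorem~\ref{thm:tuned} uses no property of the numbers $e_j,t_j$ other than \eqref{eq:D1}--\eqref{eq:D3} and $t_n\le e_n$.

\subsection{Proof of Proposition \ref{prop:plug}}
Let $\R_{a,\theta}$ be $\hat\R^2_{a,\theta}$ with the empirical measures replaced by the true ones. It is affine in $\theta$, and $\R_{a,\pi}=\R$. For $a\ge0$, put
\[
V(g)=\theta|(\hat N-N)\bar f_g|+(1-a)(1-\theta)|(\hat P-P)f_g|+a|(\hat U-U)f_g|+a\theta|(\hat N-N)f_g| .
\]
For $a<0$, put $V(g)=W_{a,\theta}\big((|(\hat Q_j-Q_j)f_g|)_j\big)$ and use \eqref{eq:symform}. In both cases $|\hat\R^2_{a,\theta}(g)-\R_{a,\theta}(g)|\le V(g)$, and \eqref{eq:D1} gives $V(g)+V(g^*)\le B(a,\theta)$.

Since $\theta\le\pi$, we have $Uf_g-\theta Nf_g=(1-\pi)Pf_g+(\pi-\theta)Nf_g\ge0$. The map $z\mapsto\max\{0,z\}$ fixes this value and is $1$-Lipschitz. Hence $|\hat\R^1_{a,\theta}(g)-\R_{a,\theta}(g)|\le V(g)$ as well when $a\ge0$. As $\hat g^i_{a,\theta}$ minimizes $\hat\R^i_{a,\theta}$, we get
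\begin{equation}\label{eq:working}
\R_{a,\theta}(\hat g^i_{a,\theta})-\R_{a,\theta}(g^*)\le B(a,\theta).
\end{equation}
Finally,
\[
\R(g)-\R_{a,\theta}(g)=(\pi-\theta)\big[N\bar f_g-(1-a)Pf_g-aNf_g\big].
\]
The bracket lies in $[-1,1]$ if $a\in[0,1]$. For a symmetric loss it equals $1-(1-a)Pf_g-(1+a)Nf_g$, which lies in $[-1,1]$ for all $a\in[-1,1]$. Together with \eqref{eq:working}, this proves the claim.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
Write $\hat g=\hat g^i_{a,\hat\pi}$, $s=\pi-\hat\pi$, $\kappa_a=(1+a\gamma)/2\in[0,1]$ and $\Delta_0=\max_bDw_b$.

\paragraph{The test functions.} The definition of $w_b$ and \eqref{eq:D2} give
\[
\pi(\Delta-\Delta_0)\le3(e_p+e_u),\qquad \Delta-\Delta_0\le3(e_p+e_n),\qquad(1-\pi)(\Delta-\Delta_0)\le3(e_n+e_u).
\]
Since $\kappa_{-1}=\pi$, $\kappa_0=1/2$ and $\kappa_1=1-\pi$, these are the cases $a=-1,0,1$ of
\begin{equation}\label{eq:witness}
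\kappa_a(\Delta-\Delta_0)\le3B(a,1/2).
\end{equation}
Both sides are affine in $a$ on $[-1,0]$ and on $[0,1]$, so \eqref{eq:witness} holds for all $a\in[-1,1]$.

\paragraph{The prior estimate.} We have $U-(1-\theta)P-\theta N=(\pi-\theta)D$. By \eqref{eq:D3}, the statistic in \eqref{eq:pihat} is within $3\tau(\theta)$ of $(\pi-\theta)Dw_b$ for every $\theta$. Thus $\theta=\pi$ is feasible, and
\begin{equation}\label{eq:product}
0\le s\le\pi-\alpha,\qquad s\Delta_0\le6\tau(\hat\pi).
\end{equation}

\paragraph{Interpolation between $\hat\pi$ and $1/2$.} Substitute $U=P+\pi D$ and $N=P+D$ in the population version of \eqref{eq:symform}. At $\theta=1/2$ the coefficient of $P$ vanishes, and
\[
\R_{a,1/2}(g)=\tfrac12-\kappa_aDf_g .
\]
In particular $\R_{a,1/2}(\hat g)-\R_{a,1/2}(g^*)\le\kappa_a\Delta$. Let $\lambda=\gamma/(\gamma+2s)$ if $s>0$, and $\lambda=1$ if $s=0$. Then $\pi=\lambda\hat\pi+(1-\lambda)/2$. Since $\R_{a,\theta}$ and $B(a,\theta)$ are affine in $\theta$,
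\[
\R=\lambda\R_{a,\hat\pi}+(1-\lambda)\R_{a,1/2},\qquad B(a,\pi)=\lambda B(a,\hat\pi)+(1-\lambda)B(a,1/2).
\]
With \eqref{eq:working} we obtain
\begin{equation}\label{eq:interp}
\E(\hat g)\le\lambda B(a,\hat\pi)+(1-\lambda)\kappa_a\Delta .
\end{equation}

\paragraph{Case 1: $\Delta_0<\Delta/4$.} Then \eqref{eq:witness} gives
\begin{equation}\label{eq:case1}
\kappa_a\Delta\le4B(a,1/2)\qquad\text{for all }a\in[-1,1],
\end{equation}
and \eqref{eq:interp} yields $\E(\hat g)\le4B(a,\pi)$.

\paragraph{Case 2: $\Delta_0\ge\Delta/4$.} Then \eqref{eq:product} gives $s\Delta\le24\tau(\hat\pi)$. Put $z=(1-\lambda)\Delta/2$, which equals $s\Delta/(\gamma+2s)$ when $s>0$. Proposition~\ref{prop:plug} and \eqref{eq:interp} give
\[
\E(\hat g)-B(a,\hat\pi)\le\min\{2s,2\kappa_az\}\le8\kappa_a\min\{s,z\}.
\]
For the last step, note that $\kappa_a\ge1/4$ if $\gamma\le1/2$, while $z\le4s$ if $\gamma>1/2$. The number $y=\min\{s,z\}$ satisfies
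\[
y\le\pi-\alpha,\qquad y\gamma\le z\gamma\le s\Delta,\qquad y\Delta\le s\Delta,\qquad y^2\le sz\le s\Delta .
\]
Hence $y\le24\Phi(\tau(\hat\pi))$, and
\begin{equation}\label{eq:case2}
\E(\hat g)\le B(a,\hat\pi)+192\,\kappa_a\Phi(\tau(\hat\pi)).
\end{equation}
We have $\tau(\hat\pi)\le\tau(\pi)$. Also $B(a,\hat\pi)\le2B(a,\pi)$, because $\hat\pi\le\pi$ and $1-\hat\pi\le2(1-\pi)$.

In both cases \eqref{eq:main} follows from $B(a,\pi)\le2W_{a,\pi}(r)+W_{a,\pi}(t)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:tuned}}
We keep the notation and the two cases above, with $i=2$ and $a=\hat a$. Let $m=\med\{e_p,\pi e_n,e_u\}$. The three values compared in \eqref{eq:ahat} are at most $2e_p+e_u$, $e_p+\pi e_n$ and $2\pi e_n+e_u$. One of these omits the largest of $e_p,\pi e_n,e_u$, so $B(\hat a,\hat\pi)\le3m$.

In Case 1, \eqref{eq:case1} at $a=-1,0,1$ gives
\[
\pi\Delta\le8\min\{e_p+e_u,\ e_p+\pi e_n,\ \pi e_n+e_u\}\le16m .
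\]
Since $\gamma+2s=1-2\hat\pi\le1$, we have $\lambda\ge\gamma$, that is, $1-\lambda\le2\pi$. So \eqref{eq:interp} gives $\E(\hat g)\le35m$.

In Case 2, we use \eqref{eq:case2}. The function $\Phi$ is concave with $\Phi(0)=0$, hence subadditive, and so
\[
\E(\hat g)\le3m+192\big(\Phi(t_p)+\Phi(t_u)+\kappa_{\hat a}\Phi(\hat\pi t_n)\big).
\]
If $\hat a=-1$ or $\pi\ge1/4$, then $\kappa_{\hat a}\le4\pi$, and $\kappa_{\hat a}\Phi(\hat\pi t_n)\le4\pi\Phi(\pi t_n)$. Otherwise $\hat a\ge0$ and $\gamma>1/2$, so that
\[
\Phi(\hat\pi t_n)\le2\hat\pi t_n\le2\hat\pi e_n\le2B(\hat a,\hat\pi)\le6m .
\]
This proves the theorem.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:excess}}
Condition on the first halves. The $M$ classifiers then form a fixed class, for which (F2) allows $r_j=\sqrt{2\ln M/\lfloor n_j/2\rfloor}$. Theorem~\ref{thm:tuned}, applied to the second halves, gives the first inequality with probability at least $1-\delta$.

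Let $\theta$ be the largest grid point with $\theta\le\pi$, so that $2(\pi-\theta)\le1/J$. Passing to the first halves at most doubles each $e_j$, by the argument in Lemma~\ref{lem:dev}. Moreover $B(a,\theta)\le2B(a,\pi)$. Proposition~\ref{prop:plug} therefore gives $\E(\hat g^i_{a,\theta})\le4B(a,\pi)+1/J$ for all $a\in A$, with probability at least $1-\delta$. Now apply (F5).\hfill$\square$

\subsection{Proof of Theorem \ref{thm:minimax}}
Here $f_g$ is the indicator of the set $\{g=-1\}$, whose points we call \emph{flagged}, and
\begin{equation}\label{eq:zeroone}
\R(g)=\pi+(1-\pi)Pf_g-\pi Nf_g .
\end{equation}
We use that $\Phi\le\bar\Phi$, and that $\bar\Phi(Ct)\le C\bar\Phi(t)$ for $C\ge1$.

\paragraph{Upper bound in (i).} Apply Theorem~\ref{thm:tuned} with $r_j=C\sqrt{d/n_j}$, which is allowed by (F2).

\paragraph{Upper bound in (ii).} Let $v=\beta$ and $K=d\ln(e/\beta)+L_\delta$. Call $j\in\{p,u\}$ \emph{large} if $n_j\ge C_0K/\beta$, where $C_0$ is a sufficiently large universal constant. An index that is not large has $\epsilon_j(K)\ge\beta/\sqrt{C_0}$. If neither index is large, output the constant $+1$. Its risk is at most $\beta\le\sqrt{C_0}\med_j\epsilon_j(K)$.

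Otherwise, add the constant $+1$ to $\G$, which raises the VC dimension by at most one. Let $j$ be large, and let $Q'_j$ be the empirical measure of a fixed subsample of size at least $n_j/4$. By (F3) with $\nu=\beta$, except with probability $\delta/100$,
\begin{equation}\label{eq:relative}
|(Q'_j-Q_j)f_g|\le C\sqrt{\frac K{\beta n_j}}\,(\beta+Q_jf_g)\le\frac{\beta+Q_jf_g}2\qquad\text{for all }g .
\end{equation}
Set aside half of one large sample, and let $\G'$ consist of those $g$ with $Q'_jf_g\le4\beta$ on that half. Suppose that \eqref{eq:relative} holds for it. By \eqref{eq:zeroone}, any $g$ with $\R(g)\le\pi$ has $Pf_g\le2\beta$ and $Uf_g\le2\beta$, and so belongs to $\G'$. As the constant $+1$ has risk $\pi$, it follows that $\inf_{\G'}\R\le\inf_\G\R$. Conversely, any $g\in\G'$ has $Q_jf_g\le9\beta$. Since $U=(1-\pi)P+\pi N$, this implies $Pf_g\le18\beta$ and $Uf_g\le18\beta$.

Condition on $\G'$ and run the method of Theorem~\ref{thm:tuned} on $\G'$ and the remaining data. For $j=n$, keep $e_n$ and $t_n$, with $r_n=C\sqrt{d/n_n}$ and with $\delta/4$ in place of $\delta$. For $j\in\{p,u\}$, use instead
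\[
e_j=\begin{cases}C\sqrt{\beta K/n_j}&\text{if $j$ is large},\\2&\text{otherwise},\end{cases}
\qquad t_j=C\Big(\sqrt{\beta L_\delta/n_j}+L_\delta/n_j\Big).
\]
Then \eqref{eq:D1}--\eqref{eq:D3} hold with probability at least $1-\delta/2$. For $j\in\{p,u\}$, the first two follow from \eqref{eq:relative} or are trivial. The third follows from Bernstein's inequality, because $|w_b|\le1$ and $Q_jw_b^2\le36\beta$. Hence the bound of Theorem~\ref{thm:tuned} holds with these values.

It remains to compare that bound with $\Psi_\beta(d\ln(e/\beta))$. We have $\pi e_n\le C\epsilon_n(K)$, and $e_j\le C\epsilon_j(K)$ for large $j$. This bounds the median when both indices are large. If, say, $p$ is not large, the median is at most $C\max\{\epsilon_n(K),\epsilon_u(K)\}$. This maximum is at most $\beta\le\sqrt{C_0}\,\epsilon_p(K)$, and hence at most $\sqrt{C_0}\med_j\epsilon_j(K)$. Next, $\pi t_n\le C\epsilon_n(L_\delta)$. For $j\in\{p,u\}$, either $n_j\ge L_\delta/\beta$ and $t_j\le C\epsilon_j(L_\delta)$, or $\epsilon_j(L_\delta)=\beta$ and $\bar\Phi(t_j)\le\beta-\alpha=\bar\Phi(\beta)$. The upper bound follows.

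\paragraph{A construction for both lower bounds.} Take $v=1$ for (i) and $v=\beta$ for (ii). The distributions are supported on $k\le\lfloor d/2\rfloor$ disjoint blocks $\{x_l,x_l'\}$. Each block has mass $1/k$ under both $P$ and $N$.

For (i), fix $d$ disjoint blocks that include these $k$. Let $\G$ consist of the classifiers that flag exactly one point in each of the $d$ blocks and nothing else. Its VC dimension is $d$. Put $\xi(x_l)=1$ and $\xi(x_l')=-1$. For (ii), take the $2k$ points from a set shattered by $\G$, and put $\xi(x_l)=1$ and $\xi(x_l')=0$.

Within a block, the distributions are determined by the conditional means $\mu=(\mu_p,\mu_n,\mu_u)$ of $\xi$. These must satisfy $\mu_u=(1-\pi)\mu_p+\pi\mu_n$. Put
\[
\Lambda=(1-\pi)\mu_p-\pi\mu_n .
\]
Call a classifier \emph{wrong} on the block if it flags $x_l$ when $\Lambda>0$, or does not flag $x_l$ when $\Lambda<0$. By \eqref{eq:zeroone}, $\E(g)$ is at least the sum of $|\Lambda|/k$ over the wrong blocks. In (i) this holds for all $g\in\G$, since the class is a product over blocks. In (ii) it holds for every classifier, since $\G$ contains a Bayes classifier.

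Given $\pi_0\in[3\beta/4,\beta]$, we perturb the base point
\[
\mu^0=\big(\pi_0/2,\ (1-\pi_0)/2,\ \pi_0(1-\pi_0)\big),
\]
which has $\Lambda=0$ at prior $\pi_0$. Let $c_0=1/60$. All perturbations below satisfy, for a specified $K$,
\begin{equation}\label{eq:small}
|\mu_p-\mu_p^0|\le2c_0\epsilon_p(K),\qquad\beta|\mu_n-\mu_n^0|\le2c_0\epsilon_n(K),\qquad|\mu_u-\mu_u^0|\le2c_0\epsilon_u(K).
\end{equation}
We have $\mu_p^0,\mu_u^0\in[3\beta/8,1/4]$ and $\mu_n^0\in[1/4,1/2]$. Under \eqref{eq:small}, the first two move by at most $v/8$ and the last by at most $1/8$. So the distributions are well defined. The conditional variance of $\xi$ is at least $v/10$ under $P$ and $U$, and at least $1/10$ under $N$.

The Kullback--Leibler divergence between two laws on two points is at most their $\chi^2$ divergence. The latter is the squared difference of the means of $\xi$, divided by its variance under the second law. Hence, for two problems that satisfy \eqref{eq:small} and whose means differ in a single block, the laws of the whole data satisfy
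\begin{equation}\label{eq:KL}
\mathrm{KL}\le\frac{160c_0^2}k\Big(\frac{n_p\epsilon_p(K)^2}v+\frac{n_n\epsilon_n(K)^2}{\beta^2}+\frac{n_u\epsilon_u(K)^2}v\Big)\le\frac{480c_0^2K}k\le\frac K{6k}.
\end{equation}
Suppose that $k=1$, $K=L_\delta$, and the two problems have opposite signs of $\Lambda$. By (F4), every learner is then wrong with probability at least $\delta^{1/6}/4>\delta$ under one of them. We call this the \emph{two-point bound}.

\paragraph{The cost of the unknown prior.} Fix $j\in\{p,n,u\}$, $k=1$ and $K=L_\delta$. Put
\[
t=\epsilon_j(L_\delta),\qquad\eta=c_0\bar\Phi(t),\qquad\pi_0=\beta-\eta,\qquad\zeta=\eta(1-2\pi_0)/2 .
\]
We may assume $\eta>0$. For $\sigma=\pm1$, take the prior $\pi=\pi_0+\sigma\eta$. Since $\eta\le c_0(\beta-\alpha)$, we have $\pi_0\ge3\beta/4$ and $\max\{\alpha,\beta/2\}\le\pi\le\beta$. The other two entries of $\bar\Phi$ give
\[
\zeta=\eta(1-2\beta)/2+\eta^2\le c_0t/2+c_0^2t\le c_0t .
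\]
We move only the $j$-th mean, as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
$j$ & $\mu-\mu^0$ & $\Lambda$\\
\midrule
$p$ & $(-\sigma\zeta/(1-\pi),\ 0,\ 0)$ & $-\sigma\eta(1-\pi_0)$\\
$n$ & $(0,\ -\sigma\zeta/\pi,\ 0)$ & $-\sigma\eta\,\pi_0$\\
$u$ & $(0,\ 0,\ \sigma\zeta)$ & $-\sigma\eta/2$\\
\bottomrule
\end{tabular}
\end{center}
The mixture constraint and the values of $\Lambda$ follow from the identities
\[
(1-\pi)\mu_p^0+\pi\mu_n^0=\mu_u^0+\sigma\zeta,\qquad(1-\pi)\mu_p^0-\pi\mu_n^0=-\sigma\eta/2 .
\]
Each row satisfies \eqref{eq:small}. By the two-point bound, the minimax error is at least a constant multiple of each of $\bar\Phi(\epsilon_p(L_\delta))$, $\beta\bar\Phi(\epsilon_n(L_\delta))$ and $\bar\Phi(\epsilon_u(L_\delta))$.

\paragraph{The median term.} Now fix $\pi=\pi_0=\beta$, and put $h=c_0\med_j\epsilon_j(K)$. Of the three vectors
\[
\Big(0,-\frac h\beta,-h\Big),\qquad\Big(\frac h{1-\beta},0,h\Big),\qquad\Big(\frac h{2(1-\beta)},-\frac h{2\beta},0\Big),
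\]
let $\omega$ be one that vanishes at an index minimizing $\epsilon_j(K)$. For $\sigma\in\{\pm1\}^k$, give block $l$ the means $\mu^0+\sigma_l\omega$. The mixture constraint and \eqref{eq:small} hold, and $\Lambda=\sigma_lh$.

With $k=1$ and $K=L_\delta$, the two-point bound shows that the minimax error is at least $c_0\med_j\epsilon_j(L_\delta)$.

With $k=\lfloor d/2\rfloor\ge d/3$ and $K=d$, we use Assouad's argument. By \eqref{eq:KL} and (F4), neighboring sign vectors give laws at total variation distance at most $1/2$. For uniform $\sigma$, each block is therefore wrong with probability at least $1/4$. Thus the fraction of wrong blocks is at least $1/8$ with probability at least $1/8>\delta$. The same holds for some fixed $\sigma$, so the minimax error is at least $c_0\med_j\epsilon_j(d)/8$.

Finally, $\med_j\epsilon_j(d+L_\delta)\le\sqrt2\med_j\epsilon_j(\max\{d,L_\delta\})$. The minimax error is therefore at least a constant multiple of each of the four terms of $\Psi_v(d)$, and hence of their sum.\hfill$\square$

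\subsection{Proof of Proposition \ref{prop:necessary}}
(i) Consider the points $F(z)=(\phi(z),\phi(-z))$, $|z|\le C_g$. As $\phi$ is not even, there is a $z$ with $F(z)\ne F(-z)$. The coordinate sum is constant on the line through these two points, so by assumption some point of the curve lies off that line. Hence there are affinely independent $F(z_1),F(z_2),F(z_3)$.

On three inputs, define $g(x_l)=z_l$ and $g'(x_l)=z_{l+1}$, with indices modulo $3$. The vectors $F(z_l)-F(z_{l+1})$ span the plane and sum to zero. Their convex hull therefore contains a disc of some radius $2c_\ell>0$ about the origin. Let $\theta_0=(\alpha+\beta)/2$, and choose $P=N$ so that these vectors have mean $2c_\ell(-\theta_0,1-\theta_0)$. Then
\[
\R(g)-\R(g')=2c_\ell\big(-(1-\pi)\theta_0+\pi(1-\theta_0)\big)=2c_\ell(\pi-\theta_0).
\]
The law of the data does not depend on $\pi$. The learner outputs one of $g,g'$ with probability at least $1/2$, and that output has estimation error $c_\ell(\beta-\alpha)$ at $\pi=\beta$ or at $\pi=\alpha$, respectively.

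(ii) Let $P=N$ be a point mass at an input where two members of the class disagree. Again the law of the data does not depend on $\pi$. Each of the two possible labels has estimation error $2\eta$ under one of the two priors.\hfill$\square$

\section{Some definitions and cited results}\label{app:tools}
For a function class $\mathcal F$, the Rademacher complexity is $\Rad_{m,Q}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{l=1}^m\sigma_lf(X_l)$, where the $X_l\sim Q$ and the uniform signs $\sigma_l$ are independent. Below, $\hat Q$ is the empirical measure of $X_1,\dots,X_m$.

\begin{itemize}[leftmargin=1cm]
\item[(F1)] Let $\mathcal F$ be $[0,1]$-valued and $s=\sqrt{\ln(1/\delta')/(2m)}$. With probability at least $1-2\delta'$, we have $\sup_f|(\hat Q-Q)f|\le2\Rad_{m,Q}(\mathcal F)+s$ \citep[Theorem 3.3, applied to $\mathcal F$ and $1-\mathcal F$]{Mohri}. For a fixed $f$, Hoeffding's inequality gives $|(\hat Q-Q)f|\le s$ with probability at least $1-2\delta'$.

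\item[(F2)] Composition with an $L$-Lipschitz function multiplies $\Rad_{m,Q}$ by at most $L$. A set of $M$ functions with values in $[0,1]$ has $\Rad_{m,Q}\le\sqrt{2\ln M/m}$ \citep{Mohri}. A class of indicators of VC dimension $d\ge1$ has $\Rad_{m,Q}\le C\sqrt{d/m}$ \citep[Section 8.3]{Vershynin}.

\item[(F3)] Let $\mathcal F$ be a class of indicators of VC dimension $d\geq1$, and let $\nu,\varepsilon,\delta'\in(0,1/2]$. If $m\ge C(d\ln(1/\nu)+\ln(1/\delta'))/(\varepsilon^2\nu)$, then with probability at least $1-\delta'$ every $f\in\mathcal F$ satisfies $|\hat Qf-Qf|\le\varepsilon(\nu+Qf+\hat Qf)$ \citep{LLS}.

\item[(F4)] For any test between two laws, the sum of the two error probabilities is at least $1-\mathrm{TV}$. Moreover, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ \citep[Chapter 2]{Tsybakov}.

\item[(F5)] A nonnegative margin loss $\ell(z,y)=\phi(zy)$ is \emph{classification-calibrated} if, for every $\eta\in[0,1]\setminus\{1/2\}$, the infimum of $\eta\phi(z)+(1-\eta)\phi(-z)$ strictly increases under the constraint $z(2\eta-1)\le0$. For such a loss there is a convex function $\psi_\ell$ on $[0,1]$, zero at $0$ and positive elsewhere, such that $\psi_\ell(I(g)-I^*)\le\R(g)-\R^*$ for all $g$ and all distributions \citep[Theorem 1]{Bartlett}. We write $\psi_\ell^{-1}(s)=\sup\{z\in[0,1]:\psi_\ell(z)\le s\}$.
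\end{itemize}

\end{document}
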